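# On the Reach of Gap-Based Lower Bounds: Ranking Bandit Arms into an Arbitrary Partial Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truong and Scarlett proved a gap-based lower bound for $(\varepsilon,\delta)$-PAC best-arm identification whose constant does not depend on the smallest arm mean, and asked how far the approach extends to ranking. We study the task of arranging Bernoulli arms into an arbitrary given partial order, with $\delta$ below a universal constant. For coarse ranking, the bound extends with only a constant loss. For general orders it does not: the factor $\log(1/\delta)$ must be replaced by $\log(1+1/(\Lambda\delta))$, where $\Lambda$ counts the scales spanned by the means. We prove this corrected bound, and construct instances on which it is tight. We also determine, up to universal constants, the minimax sample complexity of every partial order when the means lie in $[0,v]$ and $\varepsilon\le v/8$.

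**Keywords:** multi-armed bandits; ranking; partial order production; information-theoretic lower bounds; PAC learning

## 1. Introduction

The standard lower bounds for best-arm identification change the mean of one arm and ask how many pulls are needed to notice. Mannor and Tsitsiklis [1] did this by bounding a likelihood ratio in terms of gaps, and Kaufmann et al. [2] by data processing for the KL divergence. Truong and Scarlett [3] refined the first approach, in particular removing its dependence on the smallest mean. They closed by asking to what extent it applies to ranking problems such as coarse ranking [4].

A general way to specify a ranking problem is to give a partial order and ask for the arms to be arranged consistently with it. With noiseless comparisons, this is the classical partial order production problem [5–7], which includes selection, sorting, and heap construction. With bandit feedback and a positive tolerance, there can be exponentially many correct answers, and an algorithm can randomize among them so that no individual arm matters. The general instance-dependent theory for multiple correct answers [8,9] takes $\delta\to0$ with the instance fixed, and does not capture this effect.

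In this paper, we give a lower bound at fixed $\delta$ for every partial order and every Bernoulli instance. It depends on the smallest mean, and we show by example that this dependence is sharp. We then find the worst-case sample complexity of each partial order. The results are stated in Section 2 and proved in Sections 3–5.

## 2. Overview of Results

### 2.1. Problem Setup

The model is as follows:

- There are $M$ arms with independent Bernoulli rewards and means $\mathbf p\in[0,1]^M$. We write $p_*=\max_l p_l$ and $\underline p=\min_l p_l$.
- The agent is given $\varepsilon\in(0,1)$ and a partial order $(\mathcal P,\succ)$ on $M$ *positions*, with at least one comparable pair. A position comparable to no other is *isolated*.
- A *placement* is a bijection $\sigma:\mathcal P\to[M]$. It is *valid* if
$$p_{\sigma(u)}>p_{\sigma(w)}-\varepsilon\quad\text{whenever }u\succ w.\tag{1}$$
- An algorithm, possibly randomized, pulls arms adaptively and outputs a placement after $T$ pulls. It is $(\varepsilon,\delta)$-PAC if, on every instance, it stops almost surely and its output is valid with probability at least $1-\delta$.

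In *coarse ranking*, $\mathcal P$ consists of blocks of mutually incomparable positions, each block lying entirely above the next. Best-arm identification is the case of two blocks, of sizes $1$ and $M-1$.

For a valid placement $\sigma$, the upper and lower *targets* of a position $u$ are
$$\min_{w\succ u}p_{\sigma(w)}+\varepsilon\qquad\text{and}\qquad\max_{w\prec u}p_{\sigma(w)}-\varepsilon,\tag{2}$$
where a target is ignored if it is undefined or lies outside $(0,1)$. Moving the mean of arm $\sigma(u)$ to a target, or beyond it, makes $\sigma$ invalid. Let $c_u(\sigma)$ be the largest value of $1/\mathrm{KL}(p_{\sigma(u)},q)$ over the targets $q$ of $u$, or zero if there are none. Here $\mathrm{KL}$ is the binary KL divergence. Define
$$H:=\min_{\sigma\text{ valid}}\sum_{u\in\mathcal P}c_u(\sigma),\tag{3}$$
$$\Lambda:=1+\log\frac{p_*+\varepsilon}{\underline p+\varepsilon}+\log\frac{1-\underline p+\varepsilon}{1-p_*+\varepsilon}.\tag{4}$$

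For $j\ge1$, let $N_j$ be the smallest number of non-isolated positions in an order obtained from $\mathcal P$ by deleting fewer than $j$ positions. Define
$$\Psi:=\max_{j\ge1}N_j\log\frac j\delta.\tag{5}$$

Logarithms are natural. The constants $c,C>0$, which may change between lines, are universal, as are those in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$. Throughout, $\delta_0\le1/8$ is a sufficiently small universal constant.

### 2.2. Existing Bounds

For best-arm identification, let $\mathcal M$ be the set of arms with $p_l>p_*-\varepsilon$. For $\delta\le1/8$ and $\varepsilon<\min\{p_*,1-p_*\}$, the bound of [2] (Remark 5) gives
$$\mathbb E_{\mathbf p}[T]\ge c\Bigg[\frac{|\mathcal M|-1}{\mathrm{KL}(p_*-\varepsilon,p_*+\varepsilon)}+\sum_{l\notin\mathcal M}\frac1{\mathrm{KL}(p_l,p_*+\varepsilon)}\Bigg]\log\frac1\delta.\tag{6}$$
Up to a constant, the gap-based bound of [3] is (6) with each divergence replaced by the right-hand side of
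$$\mathrm{KL}(p,q)\le\frac{(p-q)^2}{q(1-q)}.\tag{7}$$
It holds whenever $\varepsilon<1-p_*$. Its constant, unlike that of [1], does not involve $\underline p$.

For coarse ranking, Katariya et al. [4] proved an instance-dependent lower bound for $\varepsilon=0$. For $\varepsilon>0$, they gave an upper bound whose worst-case value is $O(M\varepsilon^{-2}\log\frac M{\varepsilon\delta})$. Their tolerance is defined through order statistics, and agrees with (1) up to a constant factor in $\varepsilon$.

Minimax rates are known for particular problems. They are $\Theta(M\varepsilon^{-2}\log\frac1\delta)$ for the best arm [1,10], and $\Theta(M\varepsilon^{-2}\log\frac k\delta)$ for finding $k\le M/2$ arms within $\varepsilon$ of the $k$-th best [11,12]. Total ranking is treated in a comparison model in [13]. The recent proofs of the gap-entropy conjecture [14,15] concern a different benchmark, namely exact best-arm identification averaged over relabelings of the arms.

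### 2.3. Our Results and Discussion

Our first result extends (6) to all partial orders.

**Theorem 1.** *For any $\mathcal P$, any $\mathbf p\in[0,1]^M$, and any $(\varepsilon,\delta)$-PAC algorithm with $0<\delta\le\delta_0$,*
$$\mathbb E_{\mathbf p}[T]\ge cH\log\Big(1+\frac1{\Lambda\delta}\Big).\tag{8}$$
*For coarse ranking, (8) holds with $\Lambda$ replaced by $1$.*

For best-arm identification, $H$ is at least the bracket in (6). Hence, for $\delta\le\delta_0$, Theorem 1 contains the bounds of [2,3] up to a constant.

The theorem cannot be proved by changing one arm at a time. For example, let $\mathcal P$ have just one comparable pair, let all means equal $1/2$, and let $M\ge2/\delta$ and $\varepsilon\le1/8$. A uniformly random placement uses no pulls, and is valid with probability at least $1-\delta$ on every instance that differs from $\mathbf p$ in one arm. Yet (8) gives $\Omega(\varepsilon^{-2}\log\frac1\delta)$.

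The next result gives two situations in which (8) is tight. In both, the algorithm is designed with $\mathbf p$ in mind, but is PAC on all instances.

**Theorem 2.**

*(a) Let $0<v\le1$, $\mathbf p\in[v/4,3v/4]^M$, $\varepsilon\le v/8$, and $0<\delta\le\delta_0$. Then $\Lambda=O(1)$, and for any $\mathcal P$ there is an $(\varepsilon,\delta)$-PAC algorithm with $\mathbb E_{\mathbf p}[T]\le CH\log\frac1\delta$.*

*(b) For each integer $m\ge2$ and $\varepsilon=2^{-6m}$, there are an order $\mathcal P$ and an instance $\mathbf p$ with $\Lambda=\Theta(m)$ and $H\ge1/(4\varepsilon)$ such that, for every $0<\delta\le\delta_0$, some $(\varepsilon,\delta)$-PAC algorithm satisfies*
$$\mathbb E_{\mathbf p}[T]\le\frac C\varepsilon\log\Big(1+\frac1{\Lambda\delta}\Big).\tag{9}$$
*The bound $H\ge1/(4\varepsilon)$ persists if $\mathrm{KL}$ is replaced by the right-hand side of (7) in the definition of $H$.*

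At fixed $\delta$, the instances in part (b) cost only $O(H/\log\frac1\varepsilon)$ pulls. Thus, the direct analogs of both the gap-based and the divergence-based bounds are false for general orders, by an unbounded factor. The independence from $\underline p$ obtained in [3] carries over to coarse ranking, but not to all ranking problems.

Our last result gives the best guarantee that a single algorithm can offer on all instances.

**Theorem 3.** *Let $0<v\le1$, $\varepsilon\le v/8$, and $0<\delta\le\delta_0$. For any $\mathcal P$, with the infimum taken over algorithms that are $(\varepsilon,\delta)$-PAC on $[0,v]^M$,*
$$\inf\ \sup_{\mathbf p\in[0,v]^M}\mathbb E_{\mathbf p}[T]=\Theta\Big(\frac v{\varepsilon^2}\max_{j\ge1}N_j\log\frac j\delta\Big).\tag{10}$$
*The upper bound is attained with a deterministic limit on $T$.*

The term $j=1$ is the bound of Theorem 1 when all means equal $v/2$. The other terms measure how far that bound is from the worst case. Two examples follow.

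- Consider coarse ranking with $s$ positions outside the largest block. Then $N_j=M-j+1$ for $j\le s$, and $N_j=0$ otherwise. Hence $\Psi=\Theta(M\log\frac s\delta)$.
- A complete binary heap contains $\Omega(M)$ disjoint comparable pairs, so $\Psi=\Theta(M\log\frac M\delta)$. Building a heap is therefore as hard as sorting, although it takes only $O(M)$ noiseless comparisons.

## 3. Proof of Theorem 1

We perturb all arms independently, each with a small probability and at all relevant scales at once. Appendix D compares this with earlier arguments.

### Step 1: Controlling the Likelihood Ratios of One Arm

Fix an arm with mean $p$, and write $\kappa(q)=\mathrm{KL}(p,q)$. We call $q\in(p,1)$

- *extreme* if $1-q\le(1-p)/2$;
- *far* if it is not extreme and $q>2p$;
- *near* otherwise.

A value $q\in(0,p)$ receives the type that $1-q$ has relative to $1-p$.

Let $K_t$ be the number of ones in the first $t$ pulls of the arm, and let
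$$L_q(t):=\frac{q^{K_t}(1-q)^{t-K_t}}{p^{K_t}(1-p)^{t-K_t}}.\tag{11}$$
Let $\tau$ be the total number of pulls of the arm. Assume $\mathbb E[\tau]<\infty$, and write $L_q=L_q(\tau)$. The variable $\tau$ is a stopping time for the arm's reward sequence, provided that the initial $\sigma$-algebra contains the algorithm's random seed and the means and reward sequences of all other arms. The next two lemmas therefore also apply when the other means are random.

**Lemma 1.**

*(i) If $q>p$ is extreme, then $\kappa(q)\ge(1-p)/6$. If $q>p$ is far, then $q/7\le\kappa(q)\le4q$. If $q$ is near, then $\chi/4\le\kappa(q)\le\chi$, where $\chi=\frac{(q-p)^2}{p(1-p)}$.*

*(ii) There is a function $W\ge0$ of the arm's observed rewards such that $\mathbb E[W]\le5\mathbb E[\tau]$ and, for all $q\in(0,1)\setminus\{p\}$,*
$$L_q\ge\exp\big(-1-28\kappa(q)W\big).\tag{12}$$

**Proof.** See Appendix A. □

Call a finite set $Q\subset(0,1)\setminus\{p\}$ *dyadic* if, for each side of $p$ and each integer $k$, at most one $q\in Q$ on that side has $1/\kappa(q)\in[2^k,2^{k+1})$. Summing geometric series gives
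$$\sum_{q\in Q'}\frac1{\kappa(q)}\le6\max_{q\in Q'}\frac1{\kappa(q)}\quad\text{for all nonempty }Q'\subseteq Q.\tag{13}$$
The following lemma is the key estimate. It shows that mixing over many scales costs only a constant factor, except for the far scales.

**Lemma 2.** *Let $Q$ be dyadic with at most $F$ far elements. Let $\lambda>0$ satisfy $\rho_q:=\lambda/\kappa(q)\le1/12$ for all $q\in Q$, and put $Z:=1+\sum_{q\in Q}\rho_q(L_q-1)$. Then $\sum_q\rho_q\le1/2$, and*
$$\tfrac17\,\mathbb E\big[Z\mathbf 1\{Z>2\}\big]\le\mathbb E[-\log Z]\le C(1+F)\lambda\,\mathbb E[\tau].\tag{14}$$

**Proof.** See Appendix B. □

### Step 2: Bounding the Posterior Error Probability

Suppose that each arm $l$ is given a set $Q_l$ as in Lemma 2, with a common $\lambda$. We add a subscript $l$ to the quantities of Step 1, and write $T_l$ for the number of pulls of arm $l$.

Let $\mathbb P_\Pi$ be the law under which the means are drawn independently as follows. Arm $l$ has mean $q\in Q_l$ with probability $\rho_{l,q}$, and has its *nominal* mean $p_l$ otherwise. A PAC algorithm errs with probability at most $\delta$ under $\mathbb P_\Pi$.

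Consider a complete history, including the random seed, that is possible under $\mathbf p$. The likelihood ratio of $\mathbb P_\Pi$ to $\mathbb P_{\mathbf p}$ at this history is $\prod_lZ_l$. Given the history, the means are independent, and arm $l$ has mean $q$ with probability $\rho_{l,q}L_{l,q}/Z_l$. Let $\sigma$ be the output, and call a position $u$ *quiet* if $Z_{\sigma(u)}\le2$.

**Lemma 3.** *Fix such a history and a nonempty set $J$ of quiet positions. Suppose that each $u\in J$ has a value $q_u\in Q_{\sigma(u)}$ and a quiet comparable position $f(u)$ such that this pair violates (1) when arm $\sigma(u)$ has mean $q_u$ and arm $\sigma(f(u))$ has its nominal mean. If $\sum_{u\in J}1/\kappa_{\sigma(u)}(q_u)\ge G>0$ and $\sum_{u\in J}W_{\sigma(u)}\le\bar W$, then the posterior probability that $\sigma$ is invalid is at least*
$$c\min\big\{1,\ \lambda Ge^{-28\bar W/G}\big\}.\tag{15}$$

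**Proof.** Give $u\in J$ the weight $\omega_u=\rho_{\sigma(u),q_u}L_{\sigma(u),q_u}$. Apply (12), and then Jensen's inequality with coefficients proportional to $1/\kappa_{\sigma(u)}(q_u)$. This gives
$$\omega:=\sum_{u\in J}\omega_u\ge\lambda Ge^{-1-28\bar W/G}.$$

Color the positions red or blue uniformly at random, and let $J'$ consist of the red $u\in J$ for which $f(u)$ is blue. The expected weight of $J'$ is $\omega/4$, so we can fix a coloring for which it is at least $\omega/4$.

Since the positions in $J'$ are quiet, with posterior probability at least $1-e^{-\omega/8}$ some $u\in J'$ holds an arm of mean $q_u$. Condition on the means at all red positions, and take the first such $u$. The position $f(u)$ is blue and quiet, so its arm is nominal with probability at least $(1/2)/2$. The error probability is therefore at least $\frac14(1-e^{-\omega/8})$, which implies (15). □

### Step 3: Choosing the Perturbations

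We may assume $H>0$. For each arm $l$, we construct $Q_l$ in three stages:

1. Collect the targets that arm $l$ has in all valid placements.
2. Move each target with $1/\kappa_l(q)>H$ away from $p_l$ until $1/\kappa_l(q)=H$.
3. For each side of $p_l$ and each range $[2^k,2^{k+1})$ of $1/\kappa_l(q)$, keep only the value farthest from $p_l$.

The set $Q_l$ is dyadic. Each original target $q$ has a representative $q'\in Q_l$, on the same side of $p_l$ and at least as far from it, with
$$\frac12\min\Big\{\frac1{\kappa_l(q)},H\Big\}\le\frac1{\kappa_l(q')}\le H.\tag{16}$$

At most two elements of $Q_l$ are not original targets. Upper targets lie in $[\underline p+\varepsilon,p_*+\varepsilon]$, and lower targets satisfy $1-q\in[1-p_*+\varepsilon,1-\underline p+\varepsilon]$. By Lemma 1(i), the number of far elements of $Q_l$ is thus $F\le C\Lambda$.

For coarse ranking, we claim that $F\le C$. Suppose that the first $i$ blocks have $k$ positions in total, and let $\theta_i$ be the $k$-th largest mean. In any valid placement, the smallest mean $x$ in these blocks satisfies
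$$\theta_i-\varepsilon<x\le\theta_i.\tag{17}$$
Indeed, if $x<\theta_i$, then a later block holds a mean of at least $\theta_i$, and (1) applies. Hence an upper target in block $i+1$ lies in $[(\theta_i+\varepsilon)/2,\theta_i+\varepsilon]$.

Let $i_0+1$ be the first block that arm $l$ occupies in any valid placement. Its upper targets in that block, if any, differ by a factor of at most two. For $i>i_0$, (17) gives $\theta_i<p_l+\varepsilon$, so its upper targets in block $i+1$ satisfy $\varepsilon\le q<p_l+2\varepsilon$. If such a target is far, then $p_l<q/2$, and so $q\in[\varepsilon,4\varepsilon]$. Lower targets are symmetric, and the claim follows from Lemma 1(i). For coarse ranking, we can therefore read $\Lambda$ as $1$ in the next step.

### Step 4: Deducing the Lower Bound

Let $\bar T=\mathbb E_{\mathbf p}[T]$, which we may assume is finite. Set
$$\lambda=a\min\Big\{\frac1{\Lambda\bar T},\frac1H\Big\}$$
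for a small universal $a\le1/12$. By (16), Lemma 2 applies. For the laws of the history, it gives
$$D(\mathbb P_{\mathbf p}\,\|\,\mathbb P_\Pi)=\sum_l\mathbb E_{\mathbf p}[-\log Z_l]\le Ca,\qquad\mathbb P_{\mathbf p}\big[\max_lZ_l>2\big]\le Ca.\tag{18}$$
Choose $a$ so that the latter probability is at most $1/8$ and, by Pinsker's inequality, the total variation distance is at most $1/8$.

Let $\mathcal E$ be the set of histories possible under $\mathbf p$ in which the output is valid for $\mathbf p$, all positions are quiet, and $\sum_lW_l\le40\bar T$. By Lemma 1(ii) and Markov's inequality, $\mathbb P_{\mathbf p}[\mathcal E]\ge5/8$. Hence $\mathbb P_\Pi[\mathcal E]\ge1/2$.

On $\mathcal E$, let $J=\{u:c_u(\sigma)>0\}$. For $u\in J$, let $q_u$ represent the target attaining $c_u(\sigma)$, and let $f(u)$ be the position defining that target in (2). By (3) and (16),
$$\sum_{u\in J}\frac1{\kappa_{\sigma(u)}(q_u)}\ge\frac12\sum_u\min\{c_u(\sigma),H\}\ge\frac H2.$$
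Write $x=\bar T/H$. Lemma 3 with $G=H/2$ and $\bar W=40\bar T$ yields
$$\delta\ge c_1\min\Big\{1,\frac1{\Lambda x}\Big\}e^{-C_1x}\tag{19}$$
for universal constants $c_1\le1$ and $C_1$.

If $\Lambda x\le1$, then $x\le1$, and (19) is impossible once $\delta_0<c_1e^{-C_1}$. Therefore
$$e^{(C_1+1)x}-1\ge xe^{C_1x}\ge\frac{c_1}{\Lambda\delta}.$$
Since $\log(1+c_1y)\ge c_1\log(1+y)$ for $y\ge0$, this proves (8). □

## 4. Proof of Theorem 2

For $0<x\le v\le1$ and $\beta\ge1$, an *$(x,\beta)$-estimate* of an arm is the average of $\lceil3v(\beta+1)/x^2\rceil$ fresh pulls, capped at $v$. It costs $O(v\beta/x^2)$ pulls, and we call it *accurate* if its error is less than $x$. If the mean is at most $v$, Bernstein's inequality shows that it is inaccurate with probability at most $e^{-\beta}$.

The *fallback* procedure takes $(\varepsilon/2,\log\frac{2M}\delta)$-estimates of all arms with $v=1$, and sorts the arms along a linear extension of $\mathcal P$. It has a fixed cost, and errs with probability at most $\delta/2$ on any instance.

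**Lemma 4.** *Let $0<r\le\min\{p,v-p\}$ and $\gamma>0$. There is a test of one arm, using a bounded number of pulls, that accepts with probability at most $\delta/3$ if the mean is at distance at least $r$ from $p$. If the mean is $p$, it accepts with probability at least $1-\gamma$ and uses $O(vr^{-2}\log\frac1\delta)$ pulls in expectation, uniformly in $\gamma$.*

**Proof.** In stages $i=1,\dots,I$, take an $(r/2,i\log\frac4\delta)$-estimate, and accept if it is at distance less than $r/2$ from $p$. Reject if no stage accepts.

If the mean is at distance at least $r$ from $p$, stochastic comparison with the means $p\pm r$ shows that stage $i$ accepts with probability at most $(\delta/4)^i$. These probabilities sum to at most $\delta/3$. If the mean is $p$, each stage fails with probability at most $1/4$. This gives the cost bound, and it suffices to take $4^{-I}\le\gamma$. □

In both parts below, we choose $\gamma$ so small that the fallback contributes negligibly to $\mathbb E_{\mathbf p}[T]$.

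### Step 1: Proving Part (a)

We have $\Lambda\le1+2\log3$. Let $\sigma$ attain (3). For each non-isolated $u$, let $g_u\le5v/8$ be the distance from $p_{\sigma(u)}$ to its nearest target. All targets lie in $[v/8,7v/8]$, so (7) gives $c_u(\sigma)\ge v/(64g_u^2)$.

Apply Lemma 4 to each such arm $\sigma(u)$, with $p=p_{\sigma(u)}$ and $r=g_u/4$. Output $\sigma$ if all tests accept, and run the fallback otherwise. The expected cost under $\mathbf p$ is $O(H\log\frac1\delta)$.

If $u\succ w$, then $p_{\sigma(u)}-p_{\sigma(w)}+\varepsilon\ge\max\{g_u,g_w\}$. Hence, on an instance where $\sigma$ is invalid, some arm $\sigma(u)$ has moved by at least $g_u/2$. The error probability is thus at most $\delta/3+\delta/2$.

### Step 2: Constructing the Instance in Part (b)

Let $V=1/\varepsilon=2^{6m}$, $\mu_k=2^{-k-2}$, $\nu_i=\mu_{m+1+i}$, and $n_i=V\nu_i$. The order has $m$ nontrivial components. From top to bottom, component $i\in[m]$ consists of the following parts, each lying entirely above the next:

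- a single *head*;
- an antichain of $m^2$ positions;
- a chain of $i$ positions, the lowest of which is the *foot*;
- an antichain of $n_i$ *leaves*.

The instance has $\sum_in_i$ *zero arms*, of mean $0$. It also has *layers* $k=0,\dots,2m+1$ of arms with mean $\mu_k$. Layer $0$ has $m-1$ arms, layers $2,\dots,m$ have $m$ arms each, and all other layers have $m^3$ arms each. We add isolated positions so that the numbers of arms and positions agree.

Layer $0$ is one arm short of serving all the heads, so some component must be delayed. *Schedule $i$* is the following assignment:

- Each component $i'\ne i$ takes its head from layer $0$, its upper antichain from layer $1$, and its chain from layers $2,\dots,i'+1$.
- Component $i$ takes its head from layer $1$, its upper antichain from layer $m+1$, and its chain from layers $m+2,\dots,m+1+i$.
- The leaves receive the zero arms, and the isolated positions receive the remaining arms.

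The layers are large enough for every schedule. Also, (4) gives $\Lambda=\Theta(m)$.

We now lower bound $H$, using only (7). Distinct means differ by more than $\varepsilon$, so in a valid placement the means never increase down the order. If two comparable positions hold the same mean $z$, then the lower one has target $z+\varepsilon$. It contributes at least $(z+\varepsilon)(1-z-\varepsilon)/\varepsilon^2\ge V/2$.

Otherwise, the means strictly decrease down the order. Some component $i$ has its head outside layer $0$, so its upper antichain avoids layers $0$ and $1$. Layers $2,\dots,m$ contain fewer than $m^2$ arms, so this antichain holds a mean of at most $\mu_{m+1}$. The foot then has mean at most $\nu_i$. Each leaf therefore has an upper target $q\le2\nu_i$, and contributes at least $(1-q)/q\ge1/(4\nu_i)$. In both cases the sum in (3) is at least $V/4$.

### Step 3: Randomizing the Schedule

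Put $y=1/(m\delta)$, $x=\lfloor\log(1+y)\rfloor$, and $s=\lceil16Vye^{-x}\rceil$. The algorithm draws $i$ uniformly from $[m]$ and forms schedule $i$, assigning the zero arms to the leaves uniformly at random. It then makes four checks, all with fresh pulls:

1. Test each arm of each layer $k$ by Lemma 4, with $p=\mu_k$, $v=2\mu_k$, and $r=\mu_k/4$.
2. Pull the arm at each leaf of each component $i'\neq i$ a total of $\lceil2\log(8/\delta)/\mu_{i'+1}\rceil$ times.
3. Pull the arm at each leaf of component $i$ a total of $\lceil2x/\nu_i\rceil$ times.
4. Make $s$ further pulls, each of an independently and uniformly chosen zero arm.

It outputs the schedule if all tests accept and checks 2–4 show only zeros. Otherwise, it runs the fallback.

*Correctness.* Consider any true instance, keeping the names "layer" and "zero arm" for the same arms. If an arm of some layer $k$ has moved by at least $\mu_k/4$, then the schedule is output with probability at most $\delta/3$.

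Suppose that no such arm exists. Then all comparisons between non-leaves are satisfied, since $\frac34\mu_k>\frac54\mu_{k+1}$. A violation therefore requires a *bad* leaf, meaning one whose true mean is at least half the nominal mean of its foot. If a component $i'\ne i$ has a bad leaf, then check 2 passes with probability at most $\delta/8$.

It remains to treat the delayed component. Let $\bar p$ be the average true mean of the zero arms, and let $\pi_i$ be the fraction of them with true mean at least $\nu_i/2$. For any $z\ge0$, we have $\sum_i\nu_i\mathbf 1\{\nu_i\le2z\}\le4z$. Averaging over the zero arms gives $\sum_i\nu_i\pi_i\le4\bar p$. The probability that the delayed component has a bad leaf and that checks 3 and 4 both pass is thus at most
$$\frac1m\sum_{i=1}^mn_i\pi_ie^{-x}(1-\bar p)^s\le\frac{4Ve^{-x}}m\,\bar pe^{-s\bar p}\le\frac{4Ve^{-x}}{ms}\le\frac\delta4.\tag{20}$$
Including the fallback, the error probability is at most $\delta$.

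*Cost.* Under $\mathbf p$, the expected cost of checks 1 and 2 is
$$O\Big(\big(m^34^m+mV2^{-m}\big)\log\frac1\delta\Big)=O\Big(\frac Vm\log\frac1\delta\Big)=O\big(V\log(1+y)\big),$$
where the last step uses $1/\delta=my\le(1+y)^m$. Check 3 costs $O(Vx)$. Check 4 costs $O(V\log(1+y))$, since $ye^{-x}\le ey/(1+y)\le e\log(1+y)$. As $\Lambda=\Theta(m)$, this proves (9). □

The example does not rely on means being exactly zero. The algorithm makes a bounded number of pulls, so its expected cost is continuous in the instance. For a given $\delta$, the zeros can therefore be replaced by a sufficiently small positive number, and Step 2 is unaffected.

## 5. Proof of Theorem 3

Write $n=N_1$ for the number of non-isolated positions.

### Step 1: Proving the Lower Bound

Let $\bar T<\infty$ be the worst-case expected cost, and give every arm the nominal mean $v/2$. The only targets are $v/2\pm\varepsilon$. Both are near, with the same value $\chi=\Theta(\varepsilon^2/v)$ in Lemma 1.

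For this instance, no target is moved in Step 3 of Section 3, so that proof uses only instances in $[0,v]^M$. Since $\Lambda=1$ and $H\ge n/\chi$, it gives
$$\chi\bar T\ge cn\log\frac1\delta.\tag{21}$$
As $N_j\le n$, it remains to show that $\chi\bar T\ge cN_j\log j$ for each $j$. By (21), we may assume that $N_j\log j>n$. Then $j\le n$, and so $N_j>j/\log j\ge\sqrt j$.

Suppose that $\chi\bar T\le aN_j\log j$ for a small universal $a$. Define $\mathbb P_\Pi$ using $Q_l=\{v/2\pm\varepsilon\}$ and $\lambda=\chi\sqrt j/(48N_j)$, so that all $\rho_{l,q}\le1/12$. Let $\mathbb P^l$ be $\mathbb P_\Pi$ conditioned on arm $l$ being nominal. Then $\mathbb E^l[T_l]\le2\mathbb E_\Pi[T_l]$, and the likelihood ratio of $\mathbb P_\Pi$ to $\mathbb P^l$ on histories is $Z_l$. Therefore
$$\sum_l\mathbb P_\Pi[Z_l>2]=\sum_l\mathbb E^l\big[Z_l\mathbf 1\{Z_l>2\}\big]\le C\lambda\bar T\le Caj,\tag{22}$$
$$\sum_l\mathbb E_\Pi\big[W_l\mathbf 1\{Z_l\le2\}\big]\le2\sum_l\mathbb E^l[W_l]\le20\bar T,\tag{23}$$
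where (22) follows from Lemma 2, and (23) from Lemma 1(ii).

For small $a$, Markov's inequality shows that with $\mathbb P_\Pi$-probability at least $1/2$, fewer than $j$ positions fail to be quiet, and the $W_l$ at quiet positions sum to at most $80\bar T$. On this event, at least $N_j$ quiet positions are comparable to another quiet position. Each such pair is violated by moving one mean by $\varepsilon$ in the appropriate direction. Lemma 3 with $G=N_j/\chi$ gives
$$\delta\ge c\min\big\{1,\ j^{1/2-2240a}\big\}.$$
For $a\le1/4480$ and sufficiently small $\delta_0$, this is a contradiction.

### Step 2: Decomposing the Order

We turn to the upper bound. Fill the isolated positions arbitrarily and discard them, leaving $n$ arms and $n$ positions. For a large universal $C_0$, put
$$\beta=\frac{C_0\Psi}n\ge C_0\log\frac1\delta,\qquad\beta_r=2^r\beta,\qquad k_r=\lceil e^{\beta_r}\rceil,\qquad m_r=\lceil n/2^r\rceil.$$
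Our budget is $O(vn\beta/\varepsilon^2)$. If $\log n<8\beta$, then sorting by $(\varepsilon/2,\log\frac n\delta)$-estimates meets this budget. Otherwise, let $R\ge1$ be the largest integer with $4\beta_R\le\log n$. For large $C_0$, we have $16\cdot8^r\le k_r$ and $k_R^2\le n$, and also
$$k_1+\dots+k_r\le2k_r,\qquad16\cdot4^Rk_R\le m_R,\qquad\log n<8\beta_R.\tag{24}$$

For each $1\le r\le R$, choose a deletion set attaining $N_j$ for $j=\lceil k_r/2\rceil$. It has at most $k_r/2$ elements. By (5), it leaves at most $2\Psi/\beta_r\le m_r/2$ non-isolated positions. Let $A_r$ be the union of the first $r$ deletion sets, so that $|A_r|\le k_r$.

All but at most $k_R+m_r/2\le m_r$ positions lie outside $A_R$ and are comparable only to elements of $A_r$. The set of such positions grows with $r$. We can therefore choose
$$\emptyset=O_0\subset O_1\subset\dots\subset O_R,\qquad|O_r|=n-m_r,$$
with each $O_r$ consisting of such positions. In particular, $O_R$ is an antichain.

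Let $U_r$ be the set of positions strictly above some element of $O_r$, and let $D_r$ be the set strictly below some element of $O_r$. Both are contained in $A_r$. The sets $U_r$ are nested and closed upward, and the sets $D_r$ are nested and closed downward. Moreover, $U_R\cap D_R=\emptyset$, since $O_R$ is an antichain. Hence $\mathcal P\setminus O_R$ has a linear extension, listed from the top, in which each $U_r$ is an initial segment and each $D_r$ is a final segment.

In Steps 3 and 4, we construct sets of arms $[n]=B_0\supset B_1\supset\dots\supset B_R$, with $|B_r|=m_r$, that have the following property.

**Property (S).** For $1\le r\le R$, each mean in $B_{r-1}\setminus B_r$ is at most $\varepsilon/2$ above the $k_r$-th largest mean in $B_R$, and at most $\varepsilon/2$ below the $k_r$-th smallest.

Given these sets, place $B_{r-1}\setminus B_r$ on $O_r\setminus O_{r-1}$. Sort $B_R$ along the linear extension using $(\varepsilon/4,\log\frac{2n}\delta)$-estimates. By (24), this costs $O(vm_R\beta_R/\varepsilon^2)$, which is within budget.

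With probability at least $1-\delta/2$, all these estimates are accurate. Then (1) holds within $\mathcal P\setminus O_R$. Also, every mean placed in $U_r$ exceeds the $k_r$-th largest mean of $B_R$ minus $\varepsilon/2$, and symmetrically for $D_r$. Property (S) now gives (1) for all remaining pairs.

### Step 3: Finding Thresholds by Subsampling

We describe the upper side of (S). The lower side is handled by the same procedure with the order of the means reversed. We use the halving algorithm of [10,11], with a guarantee that also controls the arms it rejects.

**Lemma 5.** *Let $B$ be a set of arms with means in $[0,v]$, and let $1\le k\le|B|$, $0<h\le v$, and $b\ge\max\{1,\log k\}$. Using $O(v|B|b/h^2)$ pulls, one can select $k$ arms so that, with probability at least $1-e^{-b}$, no unselected mean exceeds the smallest selected mean by more than $h$.*

**Proof.** See Appendix C. □

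Let $h=\varepsilon/12$. For each $1\le r\le R$, proceed as follows:

1. Draw a uniformly random set $I_r$ of $\lceil n/4^{r-1}\rceil$ arms. Thus $I_1=[n]$.
2. Apply Lemma 5 to $I_r$ with $k=k_r$ and $b=2\beta_r$, obtaining a set $\Gamma_r$.
3. Take $(h,3\beta_r)$-estimates of the arms in $\Gamma_r$. Let $x_r$ be the smallest estimate, rounded down to a multiple of $h$.

The total cost is $O(vh^{-2}\sum_rn4^{-r}\beta_r)$, which is within budget. Except with probability $O(e^{-\beta_r})$, the following statements hold:

- (i) All means in $\Gamma_r$ exceed $x_r-h$.
- (ii) All means in $I_r\setminus\Gamma_r$ are at most $x_r+3h$.
- (iii) Fewer than $4^rk_r$ of the $n$ arms have a mean above $x_r+3h$.

Statements (i) and (ii) follow from Lemma 5 and the accuracy of the estimates. For (iii), the number of the $4^rk_r$ best arms that fall in $I_r$ is hypergeometric, with expectation at least $4k_r$ and variance at most its expectation. By Chebyshev's inequality, it exceeds $k_r$ except with probability at most $1/k_r$. One of these arms then lies in $I_r\setminus\Gamma_r$, and (ii) gives (iii).

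Put $y_r=\min_{s\le r}x_s$, and note that (iii) also holds with $y_r$ in place of $x_r$. Let $\Gamma$ be the union of all selected sets on both sides, so that $|\Gamma|\le4k_R\le m_R$.

### Step 4: Filtering Only When the Threshold Drops

We construct the sets so that $\Gamma\subseteq B_R$ and, for $1\le r\le R$,
$$p_l\le y_r+5h\quad\text{for all }l\in B_{r-1}\setminus\Gamma.\tag{25}$$
By (i), the $k_r$-th largest mean in $B_R$ then exceeds $y_r-h$. Since $6h=\varepsilon/2$, this gives the upper side of (S). For $r=1$, (25) follows from (ii).

Suppose that $B_{r-1}$ has been constructed, with $r<R$. If $y_{r+1}=y_r$, no pulls are needed on the upper side. Otherwise, let
$$d=y_{r+1}-y_R+2h.$$
Take $(d/2,4\beta_{r+1})$-estimates of the arms in $B_{r-1}\setminus\Gamma$, and *flag* those whose estimate exceeds $y_R+3h+d/2$.

By (iii), fewer than $4^{r+1}k_{r+1}\le k_{r+1}^2$ arms have a mean above $y_{r+1}+5h$. A union bound shows that those in $B_{r-1}\setminus\Gamma$ are all flagged, except with probability $O(e^{-\beta_{r+1}})$.

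Conversely, a flagged arm either has a mean above $y_R+3h$ or has an inaccurate estimate. By (iii) and (24), at most $m_{r-1}/16$ arms are of the first kind. By Markov's inequality, the same bound holds for the second kind, except with probability $O(e^{-\beta_{r+1}})$.

The two sides together thus flag at most $m_{r-1}/4\le m_{r-1}-m_r$ arms. Choose $B_r\subset B_{r-1}$ of size $m_r$ that contains $\Gamma$ and no flagged arm. This establishes (25) for $r+1$. Finally, let $B_R$ be any subset of $B_{R-1}$ of size $m_R$ that contains $\Gamma$. If some step cannot be carried out, output an arbitrary placement.

A filtering step costs $O(vm_{r-1}\beta_{r+1}/d^2)=O(vn\beta/d^2)$. On each side, the values of $d$ that occur are distinct positive multiples of $h$, because we filter only when the threshold drops. Hence the total cost of filtering is always at most
$$C\,\frac{vn\beta}{h^2}\sum_{i\ge1}\frac1{i^2}=O\Big(\frac{v\Psi}{\varepsilon^2}\Big).$$
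The failure probabilities in Steps 3 and 4 sum to $O(\sum_re^{-\beta_r})$, which is at most $\delta/2$ for large $C_0$. This completes the proof. □

## 6. Conclusion

For $\delta$ below a universal constant, the lower bound of [3] extends to coarse ranking with a constant loss, and to arbitrary partial orders with a correction that is sharp in its dependence on $\Lambda$ and $\delta$. The worst-case complexity of an order is determined by the deletion numbers $N_j$. We have not optimized $\delta_0$ or considered running time, and we do not claim that (8) is tight on every instance with means near zero or one. It would be interesting to characterize the orders for which $\Lambda$ can be removed.

## Appendix A. Proof of Lemma 1 (Bounding All Likelihood Ratios at Once)

Let $X_s$ denote the arm's rewards. Put $\xi_s=(X_s-p)/\sqrt{p(1-p)}$, or $\xi_s=0$ if $p\in\{0,1\}$, and let $S_t=\sum_{s\le t}\xi_s$. Define
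$$W=\tau+S_\tau^2+\sum_{s\le\tau}\xi_s^2+\frac{K_\tau}p+\frac{\tau-K_\tau}{1-p},$$
omitting any term with a zero denominator. Wald's first and second identities give $\mathbb E[W]\le5\mathbb E[\tau]$.

By symmetry, assume that $q>p$. We use the decomposition $\kappa(q)=g(p,q)+g(1-p,1-q)$, where $g(a,b)=a\log\frac ab-a+b\ge0$.

- **Case 1: $q$ is extreme.** For $r\ge2$, we have $\log r-1+1/r\ge\frac14\log r$. Hence
$$\kappa(q)\ge g(1-p,1-q)\ge\frac{1-p}4\log\frac{1-p}{1-q}\ge\frac{1-p}6.$$
It follows that $-\log L_q\le(\tau-K_\tau)\log\frac{1-p}{1-q}\le4\kappa(q)W$.

- **Case 2: $q$ is far.** Here $p<1/2$ and $1-q>1/4$, so (7) gives $\kappa(q)\le4q$. Also, $\kappa(q)\ge g(p,q)\ge g(q/2,q)\ge q/7$. Therefore
$$-\log L_q\le\tau\log\frac{1-p}{1-q}\le4q\tau\le28\kappa(q)\tau.\tag{A1}$$

- **Case 3: $q$ is near.** On $[p,q]$, the function $z(1-z)$ is within a factor of two of $p(1-p)$. Since $\kappa(q)=\int_p^q\frac{z-p}{z(1-z)}\,dz$, we obtain $\chi/4\le\kappa(q)\le\chi$. Moreover,
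$$L_q(t)=\prod_{s\le t}\big(1+\sqrt\chi\,\xi_s\big),\tag{A2}$$
with every factor in $[1/2,2]$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we get
$$-\log L_q\le\sqrt\chi\,|S_\tau|+\chi\sum_{s\le\tau}\xi_s^2\le1+\chi W\le1+4\kappa(q)W.$$

In each case, (12) follows. □

## Appendix B. Proof of Lemma 2 (Cost of Mixing over Scales)

By (13), $\sum_q\rho_q\le1/2$, so $Z\ge1/2$. For each $q$, we find a mean-zero variable $Y_q$ and a variable $D_q\ge0$ with
$$L_q-1\ge Y_q-D_q.\tag{A3}$$
We describe $q>p$, the other side being symmetric.

- **Extreme $q$.** We have $L_q\ge1$ unless a zero is observed. Take $Y_q=0$ and $D_q=\tau-K_\tau$, so that $\mathbb E[D_q]=(1-p)\mathbb E[\tau]$. By Lemma 1(i) and (13), these values of $q$ have total weight $\sum\rho_q\le36\lambda/(1-p)$. Together they contribute at most $36\lambda\mathbb E[\tau]$ to $\sum_q\rho_q\mathbb E[D_q]$.

- **Far $q$.** By (A1), we can take $Y_q=0$ and $D_q=28\kappa(q)\tau$. Each such $q$ contributes $28\lambda\mathbb E[\tau]$.

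- **Near $q$.** Let $\eta_q$ be the first $t$ with $\chi(t+S_t^2)\ge1$, where $\chi$ depends on $q$ as in Lemma 1. By (A2), $L_q(t)\le e^{\sqrt\chi|S_t|}\le e$ for $t<\eta_q$, and $L_q(\eta_q)\le2e$. Thus (A3) holds with
$$Y_q=L_q(\tau\wedge\eta_q)-1,\qquad D_q=2e\,\mathbf 1\{\eta_q<\tau\}.$$

For near $q$, optional stopping and the orthogonality of martingale increments give $\mathbb E[Y_q]=0$ and $\mathbb E[Y_q^2]\le e^2\chi\mathbb E[\tau]\le4e^2\kappa(q)\mathbb E[\tau]$. Put $Y=\sum_q\rho_qY_q$. By Minkowski's inequality,
$$\sqrt{\mathbb E[Y^2]}\le2e\sqrt{\lambda\mathbb E[\tau]}\sum_q\sqrt{\rho_q}\le C\sqrt{\lambda\mathbb E[\tau]},\tag{A4}$$
where the last step holds because $Q$ is dyadic and $\rho_q\le1/12$.

If $\eta_q<\tau$, then $1/\kappa(q)\le4(\tau+\max_{t\le\tau}S_t^2)$. Hence (13) gives
$$\sum_{q\text{ near}}\rho_qD_q\le C\lambda\Big(\tau+\max_{t\le\tau}S_t^2\Big).$$
Doob's maximal inequality bounds $\mathbb E[\max_{t\le\tau}S_t^2]$ by $4\mathbb E[\tau]$. Combining the three types, $D=\sum_q\rho_qD_q$ satisfies
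$$\mathbb E[D]\le C(1+F)\lambda\mathbb E[\tau].\tag{A5}$$

Now $Z\ge\max\{1/2,1+Y-D\}$. The function $z\mapsto-\log\max\{1/2,1+z\}$ is $2$-Lipschitz and is at most $-z+z^2$. It follows that
$$-\log Z\le2D-Y+Y^2.$$
Taking expectations and using (A4)–(A5) proves the second inequality in (14).

For the first inequality, each $L_q(t)$ is a nonnegative supermartingale, so $\mathbb E[Z]\le1$. It remains to take expectations in $Z\mathbf 1\{Z>2\}\le7(Z-1-\log Z)$. □

## Appendix C. Proof of Lemma 5 (Selection with Control of the Rejected Arms)

Let $h_i=\frac h3(\frac34)^i$, so that $\sum_{i\ge1}h_i=h$. Start from $B^1=B$. In round $i$, take $(h_i/2,2b+i+3)$-estimates of all arms in $B^i$. If $|B^i|\ge4k$, let $B^{i+1}$ contain the $\lceil|B^i|/2\rceil$ arms with the largest estimates. Otherwise, keep the $k$ largest and stop. Since $|B^i|\le4|B|2^{-i}$ in every round that is run, the cost is
$$O\Big(\frac{v|B|}{h^2}\sum_{i\ge1}(8/9)^i(b+i)\Big)=O\Big(\frac{v|B|b}{h^2}\Big).$$

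Call a halving round *good* if the $k$ best arms of $B^i$, with ties broken in a fixed way, have accurate estimates, and at most $|B^i|/4$ estimates are inaccurate. Call the last round good if all its estimates are accurate. By the union bound and Markov's inequality, round $i$ fails to be good with probability at most $5ke^{-2b-i-3}\le e^{-b-i}$. Thus all rounds are good with probability at least $1-e^{-b}$.

Let $\theta_i$ be the $k$-th largest mean in $B^i$. We claim that every arm rejected in a good round $i$ has mean at most $\theta_{i+1}+h_i$. This is immediate if the $k$ best arms survive. Otherwise, the best rejected arm has an accurate estimate. At least $k$ survivors have accurate estimates that are no smaller, and the claim follows.

The claim also implies that $\theta_i\le\theta_{i+1}+h_i$. Summing over the rounds proves the lemma. □

## Appendix D. Differences in Analysis Techniques

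We record which ingredients come from earlier work and how they are used here.

- The analyses in [1,3] control one likelihood ratio through Kolmogorov's maximal inequality. Lemma 2 builds on that idea. It stops each near likelihood ratio at its own scale, and uses one maximal inequality to pay for all of these scales together.
- The alternatives in [1–3] for best-arm identification differ from $\mathbf p$ in one arm. Random alternatives are familiar from noisy computation [16] and infinite-armed bandits [17]. Here the weights $\lambda/\kappa(q)$ cover every valid answer at once, so the number of answers does not enter the bound.
- Checking a proposed answer and falling back on failure is a standard device; see [18]. The saving in Theorem 2(b) comes from randomizing the scale at which the answer is fragile, after which one pooled check protects all scales.
- Theorem 3 uses halving [10,11] and the selection of thresholds from a subsample [19]. Replacing an order by a more structured extension is also central to [7], where the relevant quantity is graph entropy. Filtering at accuracy $\varepsilon$ in every round would lose a factor of $R$, which can be of order $\log\log M$. Step 4 of Section 5 removes this loss.
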